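# The First Bit of Increased Encoder Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite memoryless channel with correlated i.i.d. states $(S_1,S_2)$. The encoder knows $S_1$ noncausally, the decoder knows $S_2$, and the encoder also receives a description of $S_2$ at rate $R'$. No single-letter formula for the capacity is known. We ask how fast it grows at $R'=0$. For every such channel, the gain has order exactly $\sqrt{R'}$ if the unassisted capacity is not differentiable with respect to the distribution of $S_2$, and it is $o(\sqrt{R'})$ otherwise. Differentiability does not make the slope finite. We give a single-letter sufficient condition for a gain of order at least $R'\log(1/R')$, and a channel with binary states whose gain has exactly this order. For that channel, the $k$-letter extension of the lower bound of Shirazi, Basher and Permuter has a slope of order $k$ at zero, so no finite-letter extension equals the capacity.

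**Index Terms.** Area theorem, channel capacity, Gelfand–Pinsker coding, hypercontractivity, partial side information, value of information.

## I. Introduction

In this paper we study a channel whose encoder and decoder hold different, correlated parts of the state, and whose encoder also receives a rate-$R'$ description of the decoder's part. This is Case 2 of Shirazi, Basher and Permuter [1]. We ask what a very slow description is worth, that is, how the capacity $C_2(R')$ leaves its unassisted value $C_0$. Following [1], we call $S_1$ the encoder's side information (ESI) and $S_2$ the decoder's side information (DSI).

As motivation, suppose that a transmitter and a receiver can each predict the interference from a nearby source, and that a slow control link can be installed between them. A forward link of rate $R'$ adds at most $R'$ to the capacity. A backward link obeys no such bound. One would like to read from the channel law whether its first bits are worth a fixed multiple of their rate or far more.

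### A. Channel capacity with rate-limited state information

Gelfand and Pinsker [2] found the capacity with noncausal state at the encoder. Cover and Chiang [3] added correlated state at the decoder, and their formula is $C_0$. Heegard and El Gamal [4] introduced rate-limited descriptions of the state. Rosenzweig, Steinberg and Shamai [5] treated a description sent to an encoder with no ESI, and Steinberg [6] treated a description sent to the decoder.

For Case 2, [1] combines Wyner–Ziv coding [7] with Gelfand–Pinsker coding to obtain a lower bound $C_2^{lb}$, which its authors expect to be tight. It also gives two upper bounds. As stated there, these need not tend to $C_0$ as $R'\to0$: take $V_2=S_1$ in the first, and adjoin $S_2$ to $U$ in the second. They therefore do not answer our question.

### B. The value of a small amount of information

For a single decision, De Lara and Gossner [8] show that the value of a weak signal is linear in the displacement of the posterior at a kink of the value function. It is quadratic where the optimal decision varies smoothly. In terms of rate, these regimes correspond to $\sqrt{R'}$ and $R'$. Their kink criterion is the model for Theorem 1, whose achievability part is the same tie-breaking argument. Noorzad, Effros and Langberg [9], [10] found infinite slopes and square-root gains for cooperation between multiple-access encoders.

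The new difficulty is that the encoder reads the description together with an entire ESI sequence that the decoder does not know. Its action at one time can depend on the ESI at all other times. We show that this freedom cannot create a square-root gain, but that it can create a logarithmic factor.

Our converses use the area theorem of coding theory [11] and Bonami's inequality [12]. The logarithm has the same origin as in the theory of influences [13]: a subcube of measure $2^{-k}$ is sensitive to $k$ coordinates.

### C. Organization of the paper and main contributions

The contributions are 1) a necessary and sufficient single-letter condition for a square-root gain, 2) a sufficient condition for a gain of order at least $R'\log(1/R')$, and 3) a channel for which this order is exact. Section II gives the definitions, Section III the general results, Section IV the examples and Section V the open problems. The proofs are in Appendices A–D.

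## II. Problem Setting and Definitions

**Notations.** We write $A=S_1$ and $S=S_2$. Logarithms are natural, $h$ is the binary entropy and $\mathbb D$ is the divergence. We put $[n]=\{1,\dots,n\}$ and $A_F=(A_j)_{j\in F}$. A *$\delta$-subset* of a set keeps each element independently with probability $\delta$. Asymptotic notation refers to $R'\to0$, with constants that depend on the channel.

**Definition 1.** A *channel* consists of finite alphabets, i.i.d. states with law $p(a,s)$, and a memoryless law $p(y|x,a,s)$. Every state letter has positive marginal probability. A *code* consists of a description $M=f_v(S^n)$ with at most $e^{nR'}$ values, an encoder $X^n=f(W,A^n,M)$, and a decoder that estimates the uniform message $W$ from $(Y^n,S^n)$. The *capacity* $C_2(R')$ is the supremum of the rates achievable with vanishing average error probability.

**Definition 2.** An *$n$-letter system* is a pair of kernels $p(m|s^n)$ and $p(u,x^n|a^n,m)$ on finite alphabets. Its rate is
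$$\mathsf R=\tfrac1n\big[I(U;Y^n|S^n,M)-I(U;A^n|S^n,M)\big].$$
Let $C^{(n)}(R')$ be the supremum of $\mathsf R$ subject to $I(M;S^n|A^n)\le nR'$.

The function $C^{(1)}$ is $C_2^{lb}$. By [1, Theorem 1 and Lemma 1] it is achievable and concave in $R'$. Applying this to blocks, and using Fano's inequality with $U=W$ for the converse, we have
$$C_2(R')=\sup_n C^{(n)}(R').\tag{1}$$

**Definition 3.** A *test channel* $q(t|a)$ selects a strategy $t:\mathcal A\to\mathcal X$, and the input is $X=T(A)$. Its *profile* is the vector with entries
$$G_s(q)=I(T;Y|S=s)-I(T;A|S=s).$$
The unassisted capacity [3], written with strategies as in [14], is
$$C_0=\max_q\sum_s p(s)G_s(q).\tag{2}$$
The channel has a *kink* if two maximizers in (2) have different profiles.

Fix $p(a|s)$ and the channel law. Then (2) is a convex function of $p(s)$, and its subgradients are generated by the optimal profiles. Hence a kink is exactly a point where this function is not differentiable.

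**Definition 4.** A *dictionary* is a finite set $\mathcal U$ with a kernel $\nu(a,x|u)$. A *weight* is a PMF $w$ on $\mathcal U$ with $\sum_{u,x}w(u)\nu(a,x|u)=p(a)$ for all $a$. It induces the law
$$\mathsf P_w(u,a,x,s,y)=w(u)\,\nu(a,x|u)\,p(s|a)\,p(y|x,a,s).$$
Under this law we put $g_w(s)=I(U;Y|S=s)-I(U;A|S=s)$. The weight is *optimal* if $\mathbb E\,g_w(S)=C_0$.

## III. The First Bit of Increased ESI – Main Results

### A. The square-root dichotomy

**Theorem 1.** For every channel in Definition 1,
$$C_2(R')-C_0=\begin{cases}\Theta(\sqrt{R'})&\text{if the channel has a kink,}\\ o(\sqrt{R'})&\text{otherwise.}\end{cases}$$

Appendix B contains the proof. A convex function is differentiable almost everywhere. Hence, for fixed $p(a|s)$ and a fixed channel law, the second case holds for almost every DSI distribution.

### B. A logarithmic gain

**Theorem 2.** Let $w$ and $w'$ be weights for one dictionary. Suppose that $w$ is optimal and that $\mathsf P_{w'}(y|s)=0$ whenever $\mathsf P_w(y|s)=0$. Put
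$$\phi(s)=\frac{d}{d\epsilon}\,g_{(1-\epsilon)w+\epsilon w'}(s)\Big|_{\epsilon=0^+}.$$
Assume that

- (a) $\mathbb E\,\phi(S)=0$;
- (b) for some $\zeta:\mathcal U\to[0,1]$, the conditional mean $\mathbb E_w[\zeta(U)|Y,S]$ is a function $z(S)$ of $S$ alone, and $\mathbb E[\phi(S)z(S)]\ne0$.

Then there is $c>0$ such that, for all large $k$,
$$C^{(k)}(R')\ge C_0+ckR'\qquad\text{for }0\le R'\le e^{-k/c}.$$
Consequently, $C_2(R')-C_0=\Omega\big(R'\log(1/R')\big)$.

Appendix C contains the proof.

*Remark:* Condition (a) is automatic if $w$ has full support. Condition (b) asks for a feature of the codeword that is correlated with the DSI and leaves no further trace in the output. In the scheme, each of $k$ letters reacts to a rare pattern of this feature in the other $k-1$ letters. Averaged over the ESI, the $k$ reactions are strongly correlated functions of $S^k$, so one weak description serves all of them.

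## IV. Examples

**Example 1** (*A kink*). Let $A$ be constant, let $S$ be a uniform bit, and let $X=(j,b)$ be a pair of bits. The output is $b$ if $j=S$, and an independent uniform bit otherwise. Here $C_0=\frac12\log2$. The choices $j=0$ and $j=1$, with $b$ uniform, are optimal and have profiles $(\log2,0)$ and $(0,\log2)$. The gain is therefore $\Theta(\sqrt{R'})$.

**Example 2** (*The grid channel*). The states are binary and $\Pr\{S=0\}=\rho\in(0,1)$. If $S=0$ then $A=0$, and if $S=1$ then $A$ is uniform. An input is a pair $(B_0,B_1)$ of subsets of a $4\times4$ grid, where

- $B_0$ is a row, a union of two columns, or the whole grid;
- $B_1$ is a column or a union of two rows.

The *flag* of an input is $1$ if $B_0$ is the whole grid, and $0$ otherwise. If $S=1$, the output is a uniform cell of $B_A$. If $S=0$, the output is the flag passed through a binary symmetric channel with crossover probability $1/4$.

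**Theorem 3.** There are $0<\rho^*<\rho^{**}<1$ such that the grid channel has no kink for $\rho<\rho^{**}$, and the following hold.

1. If $\rho<\rho^*$, then $C_2(R')-C_0=\Theta(R')$.
2. If $\rho=\rho^*$, then $C_2(R')-C_0=\Theta\big(R'\log(1/R')\big)$.
3. If $\rho^*\le\rho<\rho^{**}$, then the hypotheses of Theorem 2 hold. Moreover, there is $c'$ such that $C^{(k)}(R')\le C_0+c'kR'$ for all $k$ and all $R'$.

Appendix D contains the proof and a formula for $\rho^*$, which is about $0.51$.

*Discussion:*

1. For $\rho^*\le\rho<\rho^{**}$, the slope of $C^{(k)}$ at zero has order $k$, while the slope of $C_2$ is infinite. Thus no fixed $k$ attains the supremum in (1) for all small $R'$. In particular, $C_2^{lb}$ is not tight.
2. In the same range, $C_2^{lb}$ needs a description rate of order at least $R'\log(1/R')$ to reach $C_2(R')$.

## V. Open Problems

Theorem 1 does not give the leading constant at a kink. Nor does it give the exact order for every channel without a kink. For the grid channel with $\rho^*<\rho<\rho^{**}$, we prove only that the gain is $\Omega(R'\log(1/R'))$ and $o(\sqrt{R'})$. Our converse at $\rho^*$ uses the fact that the optimal flag probability is zero, so that deviations from it have one sign. It would be interesting to remove this restriction.

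## Appendix A: Four Lemmas

**Lemma 1.** Every kernel $r(u,x|a)$ determines a test channel $q_r$ that gives the same law of $X$ given $A$ and satisfies
$$I(U;Y|S=s)-I(U;A|S=s)\le G_s(q_r)\quad\text{for all }s.$$
Moreover, each $G_s$ is continuous and concave.

*Proof.* Given $U=u$, draw the values $T(a)$ independently from $r(x|u,a)$, independently of $A$. Use a fixed input when $r(u|a)=0$. Put $X=T(A)$, and let $q_r$ be the law of $T$ given $A$. Given $S=s$,
$$I(U;Y)-I(U;A)\le I(U,T;Y)-I(U,T;A)\le I(T;Y)-I(T;A).$$
The first step uses $A-U-T$ and the second uses $U-(T,A)-Y$. Concavity follows from the same inequalities when $U$ consists of $T$ and a time-sharing variable. Continuity is clear. ∎

For the next two lemmas, fix an $n$-letter system with $I(M;S^n|A^n)\le nR'$. For $D\subseteq[n]\setminus\{i\}$, put
$$V_{i,D}=\big(M,\ A_D,\ S_{[n]\setminus(D\cup\{i\})}\big).$$
The Markov chain $V_{i,D}-S_i-A_i$ holds. Let $\mathcal I(x)$ be the average of $I(V_{i,D};S_i|A_i)$ over a uniform $i$ and an $x$-subset $D$ of $[n]\setminus\{i\}$.

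**Lemma 2** (*Area bound*). We have $\int_0^1\mathcal I(x)\,dx\le R'$. Also, $\mathcal I(x)\le R'/x$ for $x>0$, and $\mathcal I(0)\le nR'$.

*Proof.* Put $\Phi(D)=H(M|A_D,S_{[n]\setminus D})$. By the Markov chain and the independence of the state pairs, for $i\notin D$,
$$\Phi(D\cup\{i\})-\Phi(D)=I(V_{i,D};S_i|A_i).$$
Hence the mean of $\Phi$ over an $x$-subset of $[n]$ has derivative $n\mathcal I(x)$. Its total increase is $H(M|A^n)-H(M|S^n)=I(M;S^n|A^n)\le nR'$.

Replacing some $S_j$ by $A_j$ degrades $V_{i,D}$. So $\mathcal I$ is nonincreasing, and $x\mathcal I(x)\le R'$. Finally,
$$I(V_{i,\emptyset};S_i|A_i)=I(M;S_i|S_{[n]\setminus\{i\}},A^n)\le nR'.\qquad∎$$

Now split $[n]\setminus\{i\}$ into sets $P$ and $F$. Given $(M,S^n,A_F)$, the system defines a kernel from $A_i$ to $((U,Y_P),X_i)$: draw $A_P$ given $S_P$, then draw $(U,X^n)$, and then draw $Y_P$. This kernel depends only on $(M,S_P,A_F)$. Let $Q_{i,F}$ be its test channel from Lemma 1, and put $\bar Q_{i,F}=\mathbb E[Q_{i,F}|M,S^n]$.

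**Lemma 3.** Independently of the system, draw $J$ uniformly from $[n]$ and $\tau$ uniformly from $[0,1]$, and let $F$ be a $\tau$-subset of $[n]\setminus\{J\}$. Then
$$\mathsf R\le\mathbb E\,G_{S_J}(\bar Q_{J,F}).$$

*Proof.* Fix an ordering of $[n]$. Let $P_i$ and $F_i$ be the indices before and after $i$, and put $U_i=(U,Y_{P_i},A_{F_i})$. Condition on the value of $(M,S^n)$, which leaves the $A_j$ independent. Telescoping gives
$$H(Y^n|U)-H(A^n|U)=\sum_i\big[H(Y_i|U_i)-H(A_i|U_i)\big].$$
Since $H(Y^n)\le\sum_iH(Y_i)$ and $H(A^n)=\sum_iH(A_i)$,
$$I(U;Y^n)-I(U;A^n)\le\sum_i\big[I(U_i;Y_i)-I(U_i;A_i)\big]\le\sum_iG_{S_i}(\bar Q_{i,F_i}).$$
The last step is Lemma 1. Indeed, $A_{F_i}$ is part of $U_i$ and is independent of $A_i$, so the test channel of $(U_i,X_i)$ is $\bar Q_{i,F_i}$.

Now average over $(M,S^n)$, and over the ordering by decreasing values of i.i.d. uniform labels $\tau_1,\dots,\tau_n$. Given $\tau_i$, the set $F_i$ is a $\tau_i$-subset. ∎

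Form the bipartite graph that joins $a$ to $s$ when $p(a,s)>0$. Let $\mathcal K(s)$ be the set of DSI letters in the component of $s$. For $f\in\mathbb R^{\mathcal S}$, put $|f|_s^2=\sum_{s'\in\mathcal K(s)}f(s')^2$. Call $f$ *centered* if $\sum_{s'\in\mathcal K(s)}p(s')f(s')=0$ for all $s$.

**Lemma 4.** There is a constant $\kappa$, depending only on $p(a,s)$, with the following property. If $V-S-A$ and each $f_v$ is centered, then
$$\big(\mathbb E f_V(S)\big)^2\le\kappa^2\,I(V;S|A)\,\mathbb E|f_V|_S^2.$$

*Proof.* Define $(\mathsf L\eta)(s)=\mathbb E\big[\eta(S)-\mathbb E[\eta(S)|A]\,\big|\,S=s\big]$. This operator is self-adjoint on $L^2(p(s))$ and acts separately on each component. Its quadratic form is $\mathbb E\operatorname{Var}(\eta(S)|A)$, so its kernel consists of the functions that are constant on components. Hence $f_v=\mathsf L\eta_v$ for some $\eta_v$ with $|\eta_v|_s\le\kappa'|f_v|_s$, where $\kappa'$ depends only on $p(a,s)$. By the Markov chain,
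$$\mathbb E f_V(S)=\mathbb E\sum_s\big[p(s|V,A)-p(s|A)\big]\eta_V(s).$$
Pinsker's inequality and the Cauchy–Schwarz inequality give the claim with $\kappa=\sqrt2\,\kappa'$. ∎

## Appendix B: Proof of Theorem 1

**Achievability.** Let $q_0$ and $q_1$ be optimal, with $\phi(s)=G_s(q_1)-G_s(q_0)$ not identically zero. Then $\mathbb E\phi(S)=0$. For small $\theta>0$, let $M$ be a bit with $\Pr\{M=1|S=s\}=(1+\theta\phi(s))/2$, and use the test channel $q_M$.

Bounding divergence by $\chi^2$ gives $I(M;S|A)\le I(M;S)\le\theta^2\,\mathbb E\phi^2$. The rate is $C_0+\frac\theta2\mathbb E\phi^2$. Therefore, for small $R'$,
$$C_2(R')\ge C_0+\tfrac12\sqrt{R'\,\mathbb E\phi^2}.$$

**Converse.** By (1), it suffices to bound $\mathsf R$ uniformly over all $n$ and all $n$-letter systems.

*Step 1: Linearization.* Fix an optimal $q^*$. The function $G_s$ depends only on the rows $q(\cdot|a)$ in the component of $s$. So $q^*$ maximizes the contribution of each component to (2) separately.

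We use the sum rule [15, Theorem 23.8]: if the relative interiors of the domains of finitely many proper convex functions intersect, then the subdifferential of their sum is the sum of their subdifferentials. Apply it to the functions $-p(s)G_s$ of one component, which have a common domain. It gives supergradients $\lambda_s$ of $G_s$ at $q^*$ whose $p(s)$-weighted sum over that component is zero.

Put $f_q(s)=\langle\lambda_s,q-q^*\rangle$. Then $f_q$ is centered and affine in $q$, and
$$\Delta_s(q):=G_s(q^*)+f_q(s)-G_s(q)\ge0.$$
Write $Q=Q_{J,F}$ and $\bar Q=\bar Q_{J,F}$. Lemma 3 gives
$$\mathsf R-C_0\le\beta-\mathbb E\Delta_{S_J}(\bar Q),\qquad\beta=\mathbb E f_{\bar Q}(S_J).\tag{3}$$
Let $b=\max_{q,s}|f_q|_s^2$. If $b=0$ there is nothing to prove, so assume $b>0$.

*Step 2: Revealing part of the ESI.* Let $D$ be a $\delta$-subset of $F$, and put
$$Q^\delta=\mathbb E[Q\,|\,J,F,D,M,S^n,A_D].$$
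This averages $A_{F\setminus D}$ against $\prod_j p(a_j|S_j)$. Hence $Q^\delta$ is a function of $V=(J,F,D,V_{J,D})$. Given $\tau$, we have $V-S_J-A_J$ and $I(V;S_J|A_J)=\mathcal I(\tau\delta)$.

Let $\Phi$ be a vector-valued function of independent variables $A_j$, with orthogonal (Hoeffding) decomposition $\sum_L\Phi_L$. For a $\delta$-subset $D$,
$$\mathbb E\big\|\mathbb E[\Phi|A_D]\big\|^2=\sum_L\delta^{|L|}\,\mathbb E\|\Phi_L\|^2\le\|\mathbb E\Phi\|^2+\delta\,\mathbb E\|\Phi\|^2.\tag{4}$$
Apply (4) conditionally on $(J,F,M,S^n)$. With $\iota(\tau)=\mathbb E\big[|f_{\bar Q}|^2_{S_J}\,\big|\,\tau\big]$, we obtain
$$\mathbb E\big[|f_{Q^\delta}|^2_{S_J}\,\big|\,\tau\big]\le\iota(\tau)+b\delta,\qquad\mathbb E\|Q^\delta-\bar Q\|^2\le|\mathcal A|\,\delta.\tag{5}$$

Put $\beta(\tau)=\mathbb E[f_{\bar Q}(S_J)|\tau]$. Since $f_q$ is affine, $\beta(\tau)=\mathbb E[f_{Q^\delta}(S_J)|\tau]$ for every $\delta$. Lemma 4 and (5) give
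$$\frac{\beta(\tau)^2}{\iota(\tau)+b\delta}\le\kappa^2\,\mathcal I(\tau\delta).$$
Integrate over $\delta\in(0,1]$. By Lemma 2, the right side integrates to at most $\kappa^2R'/\tau$. Taking square roots and averaging over $\tau$ yields
$$\beta\le\kappa\sqrt{bR'}\int_0^1\frac{d\tau}{\sqrt{\tau\log\big(1+b/\iota(\tau)\big)}},\tag{6}$$
where the integrand is zero if $\iota(\tau)=0$. Since $\iota\le b$, the integral is at most $2/\sqrt{\log2}$. By (3), the gain is $O(\sqrt{R'})$ for every channel. This completes the proof when there is a kink.

*Step 3: Channels without a kink.* Take any sequence of systems with $R'\to0$ and $\mathsf R\ge C_0$. It suffices to show that the integral in (6) tends to zero.

By (3) and (6), $\mathbb E\Delta_{S_J}(\bar Q)\to0$. Let $\bar\Delta_s(q)$ be the $p$-weighted average of $\Delta_{s'}(q)$ over $s'\in\mathcal K(s)$, and take $\delta=\sqrt{R'}$. The function $s\mapsto\Delta_s(q)-\bar\Delta_s(q)$ is centered and bounded. Lemmas 4 and 2 therefore give
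$$\big|\mathbb E\Delta_{S_J}(Q^\delta)-\mathbb E\bar\Delta_{S_J}(Q^\delta)\big|=O\Big(\int_0^1\sqrt{R'/(\tau\delta)}\,d\tau\Big)\to0.$$
By (5) and uniform continuity, we may replace $Q^\delta$ by $\bar Q$ here. Hence $\mathbb E\bar\Delta_{S_J}(\bar Q)\to0$.

Suppose that $\bar\Delta_s(q)=0$. Then the rows of $q$ in the component of $s$, completed by the other rows of $q^*$, form an optimal test channel. There is no kink, so $G_{s'}(q)=G_{s'}(q^*)$ on $\mathcal K(s)$. Also $\Delta_{s'}(q)=0$ there, and so $|f_q|_s=0$.

By compactness, for every $\epsilon>0$ there is $N$ such that $|f_q|_s^2\le\epsilon+N\bar\Delta_s(q)$ for all $q$ and $s$. Thus $\int_0^1\iota(\tau)\,d\tau\to0$. The integrand in (6) tends to zero in measure and is dominated by $(\tau\log2)^{-1/2}$. Its integral therefore tends to zero. ∎

## Appendix C: Proof of Theorem 2

The laws $\mathsf P(y|u,s)$ and $\mathsf P(a|u,s)$ do not depend on the weight. Put
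$$\ell(u,s)=\mathbb D\big(\mathsf P(y|u,s)\,\|\,\mathsf P_w(y|s)\big)-\mathbb D\big(\mathsf P(a|u,s)\,\|\,p(a|s)\big).$$
For $\tilde w=(1-\epsilon)w+\epsilon w'$,
$$g_{\tilde w}(s)=\mathbb E_{\tilde w}[\ell(U,s)|S=s]-\mathbb D\big(\mathsf P_{\tilde w}(y|s)\,\|\,\mathsf P_w(y|s)\big).$$
The first term is affine in $\epsilon$ and the second is $O(\epsilon^2)$. Hence
$$\phi(s)=\mathbb E_{w'}[\ell|S=s]-\mathbb E_w[\ell|S=s].$$

*The block weight.* On $\mathcal U^k$, define
$$w_k(u^k)=\prod_jw(u_j)+\frac1k\sum_i\big(w'(u_i)-w(u_i)\big)\prod_{j\ne i}w(u_j)\zeta(u_j).\tag{7}$$
This is nonnegative because $0\le\zeta\le1$. Under $\nu^{\otimes k}$, each correction term contributes zero to the law of $A^k$, because $w$ and $w'$ give the same law of $A$. So $w_k$ is a weight for the block channel. Given $S^k=s^k$, the joint law has the form (7), with $\mathsf P_w(\cdot|s_j)$ and $\mathsf P_{w'}(\cdot|s_j)$ in place of $w$ and $w'$.

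*Its rate.* Put
$$Z(s^k)=\sum_i\phi(s_i)\prod_{j\ne i}z(s_j).$$
Only the $i$th correction term changes the conditional law of $U_i$. Also, $Y^k$ and $A^k$ each have a product law given $(U^k,S^k)$. Therefore
$$g_{w_k}(s^k)=\sum_ig_w(s_i)+\frac{Z(s^k)}k-d_k(s^k),\tag{8}$$
where $d_k(s^k)$ is the divergence of the law of $Y^k$ given $s^k$ from $\prod_j\mathsf P_w(y_j|s_j)$.

By (b), the likelihood ratio of these two laws is
$$1+\frac1k\sum_i\xi(y_i,s_i)\prod_{j\ne i}z(s_j),\qquad\xi(y,s)=\frac{\mathsf P_{w'}(y|s)}{\mathsf P_w(y|s)}-1.$$
Under the product law, the summands are independent and have mean zero. Put $m=\mathbb E z(S)^2\in(0,1]$ and $\chi=\mathbb E_w\xi(Y,S)^2$. Bounding divergence by $\chi^2$ gives
$$\mathbb E\,d_k(S^k)\le\chi\,m^{k-1}/k.\tag{9}$$

Put $\sigma=\mathbb E[\phi(S)z(S)]\ne0$. By (a), $\mathbb EZ=0$. Since $\sigma^2\le m\,\mathbb E\phi^2$,
$$\mathbb EZ^2=k\,m^{k-1}\,\mathbb E\phi^2+k(k-1)\sigma^2m^{k-2}\ge k^2\sigma^2m^{k-2}.\tag{10}$$

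*The description.* Let $\lambda=1+4\chi m/\sigma^2$ and $\theta=\lambda/k^2$. For large $k$ we have $|\theta Z|\le1$. Let $M$ be a bit with $\Pr\{M=1|s^k\}=(1+\theta Z(s^k))/2$. Use $w_k$ when $M=1$ and $w^{\otimes k}$ when $M=0$. As in Appendix B,
$$\tfrac1kI(M;S^k|A^k)\le r_k:=\lambda^2k^{-5}\,\mathbb EZ^2.$$
By (8)–(10),
$$k(\mathsf R-C_0)\ge\frac\theta{2k}\mathbb EZ^2-\frac{\chi m^{k-1}}k\ge\frac\lambda{4k^3}\mathbb EZ^2.$$
Thus $\mathsf R-C_0\ge kr_k/(4\lambda)$. By concavity, $C^{(k)}(R')\ge C_0+kR'/(4\lambda)$ for all $R'\le r_k$.

By (10), $r_k\ge\lambda^2\sigma^2m^{k-2}/k^3$, which exceeds $(m/e)^k$ for large $k$. The first claim follows with $c=\min\{1/(4\lambda),\,1/\log(e/m)\}$. For the second, take $k=\lfloor c\log(1/R')\rfloor$. ∎

## Appendix D: Proof of Theorem 3

### A. The unassisted channel

Let $\pi(q)$ be the probability of flag $1$ given $A=0$. In state $S=0$,
$$G_0(q)=\Gamma(\pi(q)),\qquad\Gamma(\pi)=h\big(\tfrac14+\tfrac\pi2\big)-h\big(\tfrac14\big).$$
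Here $\Gamma'(0)=\frac12\log3$ and $\Gamma''\le-1$.

Now condition on $S=1$. A strategy $t$ selects a set $B_0$ for $A=0$ and a set $B_1$ for $A=1$. With $d=\Pr\{A=0|T=t\}$, put
$$\Psi(d,B_0,B_1)=h(d)-H(Y|T=t)+\log4.$$
Then $G_1(q)=H(Y)-\log8+\mathbb E\Psi\le\log2+\mathbb E\Psi$. The possible cases are as follows.

| $(B_0,B_1)$ | $\Psi$ |
|---|---|
| a row, and two rows containing it | $h(1-d)-h((1-d)/2)$ |
| two columns, and one of them | $h(d)-h(d/2)$ |
| a row and a column | $h(d)/4$ |
| the grid and a column | $h(d)-h(3d/4)-\frac{3d}4\log3\le h(d)/4$ |
| disjoint sets, or both of size at least $8$ | $\le0$ |

The function $h(d)-h(d/2)$ is concave, with its maximum at $d=1-1/\sqrt2$. The maximum value is $\psi=\log\frac{1+\sqrt2}2$, which exceeds $\frac14\log2$. So $\Psi\le\psi$ always, and $\Psi\le\frac14\log2$ when $B_0$ is the grid. Define
$$\gamma=\min_{0<d\le1,\ B_1}\frac{\psi-\Psi(d,\text{grid},B_1)}{2d}.$$
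The ratio is positive and continuous, and it diverges as $d\to0$. So the minimum is attained at some $(d_3,B_1^*)$, and $\gamma>0$.

The quantity $\pi(q)$ is the mean of $2d\cdot\mathbf 1\{B_0=\text{grid}\}$. Hence
$$G_1(q)\le c_1-\gamma\,\pi(q),\qquad c_1=\log(1+\sqrt2).\tag{11}$$

To attain (11), use three classes of inputs, with the following posteriors of $A=0$ given $S=1$:

- Class 1: the first line of the table, with $d_1=1/\sqrt2$.
- Class 2: the second line of the table, with $d_2=1-1/\sqrt2$.
- Class 3: the images of $(\text{grid},B_1^*)$ under row and column permutations, with $d_3$.

Given $S=1$, give class $j$ the mass $\alpha_j$, spread uniformly over the class, where
$$\alpha_3=\frac\pi{2d_3},\qquad\sum_j\alpha_j=1,\qquad\sum_j\alpha_jd_j=\frac12.$$
There is $\pi_0>0$ such that $\alpha_1,\alpha_2>0$ for all $\pi\in[0,\pi_0]$. The last equation makes $A$ uniform, so these choices specify a kernel from $A$ to $U=X$.

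The posteriors do not depend on $\pi$. We therefore obtain weights $w_\pi$ for a single dictionary, and $w_\pi$ is affine in $\pi$. Given $S=1$ and the class, $Y$ is uniform on the grid. Consequently,
$$g_{w_\pi}(0)=\Gamma(\pi),\qquad g_{w_\pi}(1)=c_1-\gamma\pi.\tag{12}$$

Let $\pi^*$ be the unique maximizer of $\rho\Gamma(\pi)-(1-\rho)\gamma\pi$ on $[0,1]$. It is continuous in $\rho$, and it vanishes exactly when
$$\rho\le\rho^*:=\frac{\gamma}{\gamma+\frac12\log3}.$$
Choose $\rho^{**}\in(\rho^*,1)$ so that $\pi^*<\pi_0$ for all $\rho<\rho^{**}$, and assume $\rho<\rho^{**}$ from now on.

By (11) and (12), $w_{\pi^*}$ is optimal. Every optimal test channel has the profile $(\Gamma(\pi^*),\,c_1-\gamma\pi^*)$, so there is no kink. Put $\mu=(1-\rho)\gamma$ and $\mu_0=\rho\Gamma'(\pi^*)$. Then $\mu_0<\mu$ for $\rho<\rho^*$, and $\mu_0=\mu$ for $\rho\ge\rho^*$.

### B. Achievability

For $\rho<\rho^*$, describing $S$ fully achieves $\rho\Gamma(\frac12)+(1-\rho)c_1>C_0$. By concavity, the gain is $\Omega(R')$.

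For $\rho\ge\rho^*$, we apply Theorem 2 with $w=w_{\pi^*}$ and $w'=w_{\pi_0}$. In each state, the output law has full support on that state's output alphabet. By (12),
$$\phi(0)=(\pi_0-\pi^*)\Gamma'(\pi^*)>0,\qquad\phi(1)=-(\pi_0-\pi^*)\gamma.$$
Condition (a) holds because $\mu_0=\mu$.

For (b), let $\alpha_j$ be the masses at $\pi^*$. Let $\zeta$ equal $1$ on class 1, $0$ on class 2, and
$$z_0=\frac{\alpha_1d_1}{\alpha_1d_1+\alpha_2d_2}$$
on class 3.

Given $S=0$, the output depends only on the flag, and the mean of $\zeta$ is $z_0$ for each flag value that occurs. So $\mathbb E[\zeta|Y,S=0]=z_0=:z(0)$. Given $S=1$, the output is independent of the class. So $\mathbb E[\zeta|Y,S=1]=\alpha_1+\alpha_3z_0=:z(1)$.

Since $d_1>d_2$, we have $z_0>\alpha_1/(\alpha_1+\alpha_2)$, and hence $z(0)>z(1)$. Thus $\mathbb E[\phi z]=\rho\,\phi(0)\,(z(0)-z(1))\ne0$, which proves (b).

### C. Converse

Fix an $n$-letter system with $I(M;S^n|A^n)\le nR'$, and let $J$ be uniform on $[n]$. Let $\varphi\in[0,1]$ be the probability that $X_J$ has flag $1$, given $(J,M,A_{[n]\setminus\{J\}})$ and with $A_J$ set to $0$. For a $\delta$-subset $D$ of $[n]\setminus\{J\}$, put
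$$\varphi^\delta=\mathbb E[\varphi\,|\,J,D,M,S^n,A_D].$$
This is a function of $V=(J,D,V_{J,D})$, and $I(V;S_J|A_J)=\mathcal I(\delta)$.

Write $\mathbb E_s$ for expectation given $S_J=s$. Then $\mathbb E_s\varphi^\delta$ does not depend on $\delta$. Also, $\pi(\bar Q_{J,F})=\varphi^0$ for every $F$. Lemma 3, the bound (11) and $\Gamma''\le-1$ give
$$\mathsf R-C_0\le\mu_0\,\mathbb E_0x-\mu\,\mathbb E_1x-\frac\rho2\,\mathbb E_0x^2,\qquad x=\varphi^0-\pi^*.\tag{13}$$

Let $P_s$ be the law of $V$ given $S_J=s$, and put $\mathsf h_\delta^2=\sum_v(\sqrt{P_0(v)}-\sqrt{P_1(v)})^2$. Both values of $S$ are possible when $A=0$, and divergence dominates the squared Hellinger distance. The triangle inequality therefore gives
$$\mathsf h_\delta^2\le\kappa_1\mathcal I(\delta),\qquad\kappa_1=2/\min_s\Pr\{A=0,S=s\}.$$
Next, write $P_0-P_1=2\sqrt{P_0}\,(\sqrt{P_0}-\sqrt{P_1})-(\sqrt{P_0}-\sqrt{P_1})^2$. Since $|\varphi^\delta-\pi^*|\le1$, the Cauchy–Schwarz inequality gives
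$$\mathbb E_0x-\mathbb E_1x\le2\,\mathsf h_\delta\sqrt{\mathbb E_0(\varphi^\delta-\pi^*)^2}+\mathsf h_\delta^2.\tag{14}$$
Each part of the theorem follows from a different choice of $\delta$.

*Part 1.* Take $\delta=1$. Here $\pi^*=0$ and $\varphi^2\le\varphi$. With $y=\mathbb E_0\varphi$, (13) and (14) give
$$\mathsf R-C_0\le\mu\mathsf h_1^2+2\mu\mathsf h_1\sqrt y-(\mu-\mu_0)y\le\Big(\mu+\frac{\mu^2}{\mu-\mu_0}\Big)\kappa_1R'.$$

*Part 3.* Take $\delta=0$. Since $\mu_0=\mu$, maximizing over $\mathbb E_0x^2$ gives
$$\mathsf R-C_0\le(\mu+2\mu^2/\rho)\,\mathsf h_0^2\le(\mu+2\mu^2/\rho)\,\kappa_1nR'.$$

*Part 2.* Here $\mu_0=\mu$ and $\pi^*=0$. Given $(J,M,S^n)$, the variable $\varphi$ is a function of the independent uniform bits $A_j$ with $j\ne J$ and $S_j=1$. Bonami's inequality [12] states that a real function on a uniform cube, with Fourier coefficients $\hat\varphi(L)$, satisfies
$$\sum_L\delta^{|L|}\hat\varphi(L)^2\le\big(\mathbb E|\varphi|^{1+\delta}\big)^{2/(1+\delta)},\qquad0\le\delta\le1.$$
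By the identity in (4), the left side is the conditional mean of $(\varphi^\delta)^2$. Since $0\le\varphi\le1$, the right side is at most $(\varphi^0)^{2/(1+\delta)}$. Jensen's inequality then gives
$$\mathbb E_0(\varphi^\delta)^2\le\big(\mathbb E_0x^2\big)^{1/(1+\delta)}.$$

For $0<R'\le1/e$, take $\delta=1/\log(1/R')$ and put $y=\max\{\mathbb E_0x^2,R'\}$. Then $y^{1/(1+\delta)}\le y^{1-\delta}\le ey$. By (13) and (14),
$$\mathsf R-C_0\le\mu\mathsf h_\delta^2+2\mu\mathsf h_\delta\sqrt{ey}-\frac\rho2(y-R')\le\Big(\mu+\frac{2e\mu^2}\rho\Big)\mathsf h_\delta^2+\frac\rho2R'.$$
Lemma 2 gives $\mathsf h_\delta^2\le\kappa_1R'\log(1/R')$.

The bounds in Parts 1 and 2 do not depend on $n$, so by (1) they hold for $C_2$. ∎
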